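# Beyond the Basic Semidefinite Bound for Nonconvex Quadratic Optimization over Off-Center Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider minimizing a quadratic function $f^0$, with $f^0(0)=0$, over $m$ ellipsoids $\|F^kx+g^k\|\le1$, where $\gamma=\max_k\|g^k\|<1$. Tseng obtained the approximation ratio $(1-\gamma)^2/(\sqrt m+\gamma)^2$, and later work made the dependence on $m$ logarithmic. We remove the square from $1-\gamma$ in two cases, by solving polynomially many convex subproblems. If the constraint gradients at the origin span a space of fixed dimension, our ratio has order $(1-\gamma)/\ln(m+1)$. If all but a fixed number of the $\|g^k\|$ are bounded away from 1, it has order $\min\{1-\gamma,\,1/\ln(m+1)\}$. Unless P = NP, linear dependence on $1-\gamma$ is best possible even with one off-center ellipsoid, and the square is unavoidable on unrestricted instances. For unrestricted instances, we show that level $d\le m$ of the Lasserre hierarchy has ratio at least $(1-\gamma)^2/(\sqrt{2\ln(m/d)}+8)^2$, and we attain this ratio with at most $2^d$ convex subproblems. For large $m/d$, the worst-case ratio of this level is at most $(1-\gamma)^2/(\sqrt{2\ln(m/d)}-9)^2$.

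**Key words.** Ellipsoid constraints, nonconvex quadratic optimization, approximation algorithm, approximate S-lemma, Lasserre hierarchy.

## 1 Introduction

This paper concerns the quadratic program (QP)

$$
\begin{array}{rll}
v_{\rm QP}:=&\min& f^0(x):=x^TA^0x+(b^0)^Tx\\
&\text{s.t.}& f^k(x):=\|F^kx+g^k\|^2-1\le0,\quad k=1,\dots,m,
\end{array}\tag{1}
$$

where $x\in\Re^n$ and $A^0$ is any symmetric matrix. Put $A^k:=(F^k)^TF^k$, $b^k:=\nabla f^k(0)=2(F^k)^Tg^k$, $\gamma_k:=\|g^k\|$ and $\gamma:=\max_k\gamma_k$. We assume $\gamma<1$, so the origin is an interior feasible point and $v_{\rm QP}\le0$.

Lasserre's semidefinite programming (SDP) relaxations [11] of (1) are defined as follows. Let $\mathcal M_d$ be the cone of polynomials $\sigma_0-\sum_k\sigma_kf^k$, where the $\sigma$'s are sums of squares, $\deg\sigma_0\le2d$ and $\deg\sigma_k\le2d-2$. Let

$$
v_d:=\inf\{\mathcal E[f^0]:\ \mathcal E[1]=1,\ \mathcal E\ge0\text{ on }\mathcal M_d\},\tag{2}
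$$

where $\mathcal E$ ranges over linear functionals on polynomials of degree at most $2d$. Then $v_1\le v_2\le\dots\le v_{\rm QP}$, and $v_1$ is the value $v_{\rm SDP}$ of the basic SDP relaxation.

For $b^0=0$ and $\gamma=0$, Nemirovski, Roos and Terlaky [14] proved a ratio of order $1/\ln m$ relative to $v_{\rm SDP}$ and showed that this order is sharp. Ye [19] allowed $\gamma>0$ when $A^0\preceq0$ and $b^0=0$. For a general objective, Tseng [16, Theorem 1] found a feasible $x$ with

$$
f^0(x)\le\frac{(1-\gamma)^2}{(\sqrt m+\gamma)^2}\,v_{\rm SDP}.\tag{3}
$$

Hsia, Wang and Xu [10] replaced $m$ in (3) by $\min\{\lceil(\sqrt{8m+17}-3)/2\rceil,n+1\}$. They also gave a randomized bound whose order in $m$ is sharp, hence logarithmic. These are the closest earlier results.

The square on $1-\gamma$ is inherent in any general comparison with $v_{\rm SDP}$. For example, minimize $x_1^2+6x_1x_2+x_2^2$ subject to $(x_i-\gamma)^2\le1$, $i=1,2$, with $\gamma\ge\frac12$. Completing the square gives $v_{\rm QP}\ge-8(1-\gamma)^2$. The moments $\mathcal E[x_i]=\mathcal E[x_i^2]=\frac16$ and $\mathcal E[x_1x_2]=-\frac19$ give $v_{\rm SDP}\le-\frac13$.

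Our main result, Theorem 1, compares with $v_{\rm QP}$ instead. It removes the square for any set of constraints whose gradients $b^k$ span a space of low dimension. Here are two consequences. If $\operatorname{Rank}[b^1\cdots b^m]\le r$, where $1\le r\le m$, we find a feasible $x$ with

$$
f^0(x)\le\frac{1-\gamma}{12\,(1+2\ln(1+m/r))}\,v_{\rm QP}.\tag{4}
$$

For an arbitrary instance, numbered so that $\gamma_1\ge\dots\ge\gamma_m$, and any $1\le r<m$, we find a feasible $x$ with

$$
f^0(x)\le\frac1{12}\min\left\{\frac{1-\gamma}3,\ \frac{(1-\gamma_{r+1})^2}{1+2\ln(1+m/r)}\right\}v_{\rm QP}.\tag{5}
$$

For fixed $r$, the effort is polynomial in $n$, $m$ and $\ln\frac1{1-\gamma}$, and in case (5) also in $\frac1{1-\gamma_{r+1}}$. So when only a few ellipsoids pass near the origin, the losses due to $\gamma$ and to $m$ no longer multiply. Theorem 2 shows that, unless P = NP, the order $1-\gamma$ cannot be improved and some restriction on the instance is necessary.

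Our second result concerns unrestricted instances. For each $d\in\{1,\dots,m\}$, by solving at most $2^d$ convex problems, we find a feasible $x$ with

$$
f^0(x)\le\frac{(1-\gamma)^2}{\big(\sqrt{2\ln(m/d)}+8\big)^2}\,v_d\tag{6}
$$

(Theorem 3). Together with the examples of Theorem 4, this shows that the worst-case value of $v_{\rm QP}/v_d$ is $(1-\gamma)^2/((2+o(1))\ln(m/d))$ as $m/d\to\infty$, uniformly in $\gamma$. We have not optimized constants, and (3) remains better for small $m$ and moderate $\gamma$.

Both results rest on a version of the approximate S-lemma [3, 14] in which the Lagrangian keeps a few negative eigenvalues. Several ideas are borrowed. Dual bounds were derived from second-order stationarity in [12], and trading codimension $r$ for a factor $\ln(m/r)$ is familiar from estimates of Gelfand numbers [6]. Gridding the directions of negative curvature follows Vavasis [18]. Reversing and shrinking a trial point follows [16]. Among related results, (1) is solvable to high accuracy in polynomial time for fixed $m$ [4], Dikin ellipsoids give ratio $1/m^2$ relative to the analytic center [7, 20], and dimension-dependent trade-offs between time and accuracy appear in [5].

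We write $q_k(x):=x^TA^kx$ and $t_+:=\max\{t,0\}$, and $\mathcal F$ is the feasible set of (1). Effort is counted in real arithmetic, with elementary functions and symmetric eigenvalue decompositions available. Convex subproblems are taken to be solved exactly, as the SDP is in [16]. All our algorithms are deterministic.

## 2 Multipliers That Leave Few Negative Eigenvalues

We work under the following assumption.

**Assumption 1** *$\gamma<1$ and $\sum_{k=1}^mA^k\succ0$.*

The setting of [16] reduces to this one. Its linear equations are removed by passing to a subspace. Suppose the $F^k$ have a common kernel and $v_{\rm QP}$ is finite. Minimizing over that kernel gives $f^0=c+\tilde f+\sigma$. Here $c\le0$, $\tilde f$ is a quadratic in the remaining variables with $\tilde f(0)=0$, and $\sigma$ is a sum of squares that the kernel variables can make zero. A ratio of at most 1 for $\tilde f$, relative to $v_{\rm QP}$ or $v_d$, then holds for $f^0$.

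**Lemma 1** *Under Assumption 1, let $r\ge1$ be an integer, and let $\beta_1,\dots,\beta_m\ge\theta\ge1$ satisfy*

$$
\sum_{k=1}^me^{\theta-\beta_k}\le r.\tag{7}
$$

*Let $\bar\beta:=\max_k\beta_k$. With effort polynomial in $n$, $m$ and $e^{\bar\beta}$, one can find $\bar y\in\Re^n$ and $\lambda\ge0$ such that*

*(a) $q_k(\bar y)\le\beta_k$ for all $k$;*

*(b) $\sum_k\lambda_k\le(2+2/\theta)w$, where $w:=-\bar y^TA^0\bar y$;*

*(c) $A^0+\sum_k\lambda_kA^k$ has fewer than $r$ negative eigenvalues.*

*If $A^0\not\succeq0$, then every $\lambda_k$ is positive.*

**Proof.** If $A^0\succeq0$, take $\bar y=0$ and $\lambda=0$. Otherwise let $\nu(y):=\max_kq_k(y)/\beta_k$. Start with a generalized eigenvector $\bar y$ maximizing $-y^TA^0y/\sum_k(q_k(y)/\beta_k)$, scaled so that $\nu(\bar y)=1$. Its value $w$ is positive and at least $1/m$ times the largest value possible under (a).

Put $\delta:=1/(40\theta)$. We describe a round that either finds $\lambda$ or improves $w$ by a factor exceeding $1+\delta$. There can be at most $1+\ln m/\ln(1+\delta)$ rounds.

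Scale $A^0$ so that $w=1$. Let $\zeta:=(1+\delta)^2$, $c_k:=\zeta/(r(e^{\beta_k}-1))$, and

$$
\phi_k(q):=c_k(e^q-1)+2\delta^{-3}(q/\beta_k-1)_+^3,\qquad
\Psi(y):=y^TA^0y+\sum_k\phi_k(q_k(y)).
$$

We decrease $\Psi$ starting from $y=0$, so $\Psi(y)\le0$ throughout. If an iterate satisfies $-y^TA^0y>(1+\delta)\nu(y)$, the round ends with $\bar y:=y/\sqrt{\nu(y)}$. Every other iterate satisfies $2\delta^{-3}(\nu(y)-1)_+^3\le(1+\delta)\nu(y)$. Since $(\nu-1)^3/\nu$ increases for $\nu\ge1$, this forces $\nu(y)<1+\delta$. Hence

$$
0\le\sum_k\phi_k(q_k(y))\le-y^TA^0y<\zeta.\tag{8}
$$

We stop at such an iterate if

$$
y^T\nabla\Psi(y)\le2\delta\quad\text{and}\quad\nabla^2\Psi(y)\succeq-\frac{2\delta}m\sum_kA^k.\tag{9}
$$

To define the steps, suppose $\nu(y),\nu(u)\le2$. On $[-1,1]$, the second derivative of $\tau\mapsto\sum_k\phi_k(q_k(y+\tau u))$ is bounded in absolute value by some $\Theta\ge2$ and is $\Theta$-Lipschitz. We may take $\Theta=me^{O(\bar\beta)}$, because $1/\delta$, $q_k(y+\tau u)$ and the derivatives of the latter are $O(\bar\beta)$. Fix $\tau:=\delta/(m\Theta)$.

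If the first test in (9) fails, move to $(1-\tau)y$. Since $y^TA^0y\le0$, the change in $\Psi$ is at most $-2\delta\tau+\Theta\tau^2/2\le-\tau^3$. If the second test fails, an eigenvalue computation gives $u$ with

$$
\sum_kq_k(u)=1,\qquad u^T\nabla^2\Psi(y)u<-2\delta/m,\qquad u^T\nabla\Psi(y)\le0.
$$

Move to $y+\tau u$. The change in $\Psi$ is at most $-\delta\tau^2/m+\Theta\tau^3/6\le-\tau^3$. By (8), $\Psi>-2$ while the round continues, so it has at most $1+2\tau^{-3}$ steps.

Now suppose (8) and (9) hold. Evaluate $\phi_k'$ and $\phi_k''$ at $q_k(y)$, and set

$$
\lambda_k:=(1+2q_k(y))\,\phi_k'+\delta/m>0.
$$

Since $\phi_k(\beta_k)=\zeta/r$, (8) shows that fewer than $r$ indices have $q_k(y)\ge\beta_k$. Let $u$ be orthogonal to $A^ky$ for these indices. For all other indices, $\phi_k''=\phi_k'$ and $(u^TA^ky)^2\le q_k(y)q_k(u)$. Thus (9) gives

$$
0\le u^TA^0u+\sum_k\Big[\Big(\phi_k'+\frac\delta m\Big)q_k(u)+2\phi_k''(u^TA^ky)^2\Big]\le u^T\Big(A^0+\sum_k\lambda_kA^k\Big)u.
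$$

This proves (c).

By (8) and the first test, $\sum_kq_k(y)\phi_k'\le\zeta+\delta\le1+4\delta$. Also $(\theta-q)\phi_k'(q)\le c_ke^{\theta-1}$ for all $q\ge0$. This is trivial for $q\ge\theta$, and follows from $te^{-t}\le1/e$ for $q<\theta\le\beta_k$. By (7) and $\beta_k\ge1$, we have $e^{\theta-1}\sum_kc_k\le\zeta/(e-1)\le0.6(1+4\delta)$. Therefore $\sum_k\phi_k'\le1.6(1+4\delta)/\theta$, and

$$
\sum_k\lambda_k\le(1+4\delta)(2+1.6/\theta)+\delta\le2+1.6/\theta+15.4\,\delta\le2+2/\theta.\qquad∎
$$

## 3 Approximation Bounds: Linear Dependence on $1-\gamma$

Fix $r\in\{1,\dots,m\}$ and a set $I\subseteq\{1,\dots,m\}$ satisfying the following assumption.

**Assumption 2** *The vectors $b^k$, $k\in I$, span a space of dimension at most $r$.*

Define

$$
\beta_k:=1+2\ln(1+k/r),\qquad
\rho_k:=\begin{cases}1-\gamma_k&k\in I,\\(1-\gamma_k)^2&k\notin I,\end{cases}\qquad
\Gamma:=\max_k\frac{\beta_k}{\rho_k}.\tag{10}
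$$

Then $\Gamma\ge1/(1-\gamma)$. Let $\varepsilon:=\min_{k\notin I}(1-\gamma_k)$, with $\varepsilon:=1$ if $I$ contains every index. Let $L:=\log_2\frac4{1-\gamma}$ and $e_k:=1-\gamma_k^2$, so that $f^k(x)=q_k(x)+(b^k)^Tx-e_k$. For the analysis only, fix an optimal solution $x^*$ of (1) and put $B:=((b^0)^Tx^*)_+$. We construct feasible points in three steps.

*Step 1.* Apply Lemma 1, with $\theta=1$, to the restrictions of our quadratic forms to

$$
\mathcal N:=\{y:(b^k)^Ty=0\text{ for all }k\in I\}.
$$

Condition (7) holds because $\sum_{k\ge1}(1+k/r)^{-2}\le r$. We obtain $\bar y\in\mathcal N$, $w$ and $\lambda$ with $\sum_k\lambda_k\le4w$. By Assumption 2, $H:=A^0+\sum_k\lambda_kA^k$ has fewer than $2r$ negative eigenvalues on $\Re^n$.

Both points $y=\pm\bar y/\sqrt\Gamma$ are feasible. Indeed, $f^k(y)=q_k(y)-e_k\le0$ for $k\in I$, and $\|F^ky\|\le1-\gamma_k$ for $k\notin I$. The better one, $x'$, satisfies

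$$
f^0(x')\le-w/\Gamma.\tag{11}
$$

*Step 2.* Let $x''$ minimize $f^0$ subject to $\sum_kq_k(x)\le(1-\gamma)^2$. This trust-region problem is solved by one SDP, as (3) shows for a single centered ellipsoid. Its feasible set lies in $\mathcal F$ and contains $0$ and $-\tau x^*$, where $\tau:=(1-\gamma)/(2m)$, because $q_k(x^*)\le4$. If $B>0$, then $f^0(-\tau x^*)=\tau^2(v_{\rm QP}-B)-\tau B\le-\tau B$. In every case,

$$
f^0(x'')\le-\frac B{2m\Gamma}.\tag{12}
$$

*Step 3.* For $k\in I$, let $T_k(x):=3e_k-(b^k)^Tx$. On $\mathcal F$ we have $q_k(x)+(b^k)^Tx\le e_k$ and $|(b^k)^Tx|\le2\gamma_k(1+\gamma_k)$. Hence

$$
2e_k\le T_k(x)<4,\qquad q_k(x)\le T_k(x),\qquad|(b^k)^Tx|\le T_k(x)\qquad\forall x\in\mathcal F.\tag{13}
$$

Call $\sigma=(\sigma_k)_{k\in I}$ a *scale vector* if each $\sigma_k$ is an integer power of 2 in $(e_k,2]$ and the system

$$
\sigma_k\le T_k(x)<2\sigma_k,\quad k\in I,\tag{14}
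$$

has a solution. By (13), $x^*$ solves (14) for some scale vector.

Each $\sigma_k$ has at most $L$ possible values. So a scale vector is determined by the signs of at most $mL$ affine functions $T_k-2^j$, which depend on at most $r$ coordinates after a change of basis. An arrangement of $h$ hyperplanes in $\Re^r$ has at most $\sum_{i\le r}2^i\binom hi\le(2h+1)^r$ faces. Thus there are at most $(3mL)^r$ scale vectors. The same bound holds for subsets of $I$, so we can list them one component at a time, testing each extension by linear programming.

For each scale vector, define $D\succ0$ by

$$
y^TDy:=\sum_{k\in I}\left(\frac{q_k(y)}{\sigma_k}+\frac{((b^k)^Ty)^2}{\sigma_k^2}\right)+\sum_{k\notin I}q_k(y).
$$

Simultaneous diagonalization gives linear forms $z_i$ with $x^TDx=\sum_iz_i(x)^2$ and $x^THx=-\sum_i\mu_iz_i(x)^2$. Let $\mu_1,\dots,\mu_p$ be the positive $\mu_i$, so $p<2r$. Put $\eta:=\varepsilon/(11m)$. For each $a\in(\eta\mathbb Z\cap[-3\sqrt m,3\sqrt m])^p$, solve the convex problem

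$$
\min_{x\in\mathcal F}\ \ell_a(x):=f^0(x)+\sum_k\lambda_kf^k(x)+\sum_{i=1}^p\mu_i(z_i(x)-a_i)^2.\tag{15}
$$

Finally, let $x$ be the point with least $f^0$ among $x'$, $x''$ and the solutions of all problems (15).

The grid is fine enough because, for the correct scale vector, $D$ acts as a Dikin matrix at the unknown point $x^*/2$.

**Lemma 2** *If $x^*$ solves (14), then $(x^*)^TDx^*\le6m$ and $A^0\succeq-(11/\varepsilon)^2(|v_{\rm QP}|+B)\,D$.*

**Proof.** By (13) and (14), each $k\in I$ contributes at most $2+4$ to $(x^*)^TDx^*$. Each other index contributes at most 4.

Let $y^TDy\le(\varepsilon/11)^2$. We claim that $x^*/2\pm y\in\mathcal F$. For $k\notin I$,

$$
\|F^k(x^*/2\pm y)+g^k\|\le(1+\gamma_k)/2+\varepsilon/11\le1.
$$

For $k\in I$, the inequality $q_k(x^*)\le e_k-(b^k)^Tx^*$ gives $f^k(x^*/2)\le-T_k(x^*)/4\le-\sigma_k/4$. Hence

$$
\begin{aligned}
f^k(x^*/2\pm y)&=f^k(x^*/2)\pm\big((x^*)^TA^ky+(b^k)^Ty\big)+q_k(y)\\
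&\le\Big(-\frac14+\frac{\sqrt2+1}{11}+\frac1{121}\Big)\sigma_k<0.
\end{aligned}
$$

This proves the claim. Averaging $f^0$ over the two points gives $v_{\rm QP}\le f^0(x^*/2)+y^TA^0y$. Since $f^0(x^*/2)=(v_{\rm QP}+(b^0)^Tx^*)/4\le B$, we get $y^TA^0y\ge-(|v_{\rm QP}|+B)$. The result follows by homogeneity. ∎

**Theorem 1** *Under Assumptions 1 and 2, the point $x$ constructed above is feasible for (1) and satisfies*

$$
f^0(x)\le\frac{v_{\rm QP}}{12\,\Gamma},
$$

*with $\Gamma$ given by (10). The construction solves $(mL/\varepsilon)^{O(r)}$ convex problems of polynomial size. Its remaining effort is at most this number times a polynomial in $m$ and $n$.*

**Proof.** There are at most $(3mL)^r(67m^{3/2}/\varepsilon)^{2r}$ problems (15), and $e^{\bar\beta}\le e(1+m)^2$ in Step 1. This gives the bounds on effort.

Take the scale vector for which $x^*$ solves (14). Since $H\succeq A^0$, Lemma 2 gives $\mu_i\le(11/\varepsilon)^2(|v_{\rm QP}|+B)$ and $|z_i(x^*)|\le\sqrt{6m}$. Some grid point $a$ therefore has $|z_i(x^*)-a_i|\le\eta/2$ for all $i\le p$. As $p<2m$,

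$$
\ell_a(x^*)\le v_{\rm QP}+\frac{|v_{\rm QP}|+B}{2m}\le\frac{v_{\rm QP}}2+\frac B{2m}.
$$

Let $\hat x$ solve (15) for this $a$. Since $f^k\ge-1$ everywhere, $f^0(\hat x)\le\ell_a(\hat x)+4w$. Using (11), (12) and the choice of $x$, we obtain

$$
f^0(x)\le f^0(\hat x)\le\frac{v_{\rm QP}}2+\frac B{2m}+4w\le\frac{v_{\rm QP}}2-5\Gamma f^0(x).
$$

The result follows because $v_{\rm QP}\le0$ and $2(1+5\Gamma)\le12\Gamma$. ∎

Taking $I=\{1,\dots,m\}$ gives (4), with $\varepsilon=1$. Sorting the $\gamma_k$ and taking $I=\{1,\dots,r\}$ gives (5), since $\beta_k<3$ for $k\le r$.

We next show that both exponents in (10) are needed. Let $\mathcal A$ be a finite set spanning $\Re^n$, let $\mathcal P:=\{x:|a^Tx|\le1\ \forall a\in\mathcal A\}$, and let $q$ be a positive semidefinite quadratic form. For $c>0$, consider

$$
\min_{x,u}\ cu^2-q(x)\quad\text{s.t.}\quad u^2\le1,\quad(\pm a^Tx+\gamma(1-u))^2\le1\ \ \forall a\in\mathcal A.\tag{16}
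$$

This instance of (1) has $2\operatorname{Card}\mathcal A+1$ constraints and satisfies Assumption 1 with the given $\gamma$. At $u=1$, its constraints say that $x\in\mathcal P$.

**Lemma 3** *If $q\le\alpha$ on $\mathcal P$ and $0<\alpha<c$, then the optimal value of (16) is at least $-\frac{\alpha c}{c-\alpha}(1-\gamma)^2$.*

**Proof.** The constraints imply $x\in(1-\gamma+|u|)\mathcal P$. So the objective is at least $cu^2-\alpha(1-\gamma+|u|)^2$, whose minimum over $u$ is the stated value. ∎

**Theorem 2** *Fix a rational $\gamma\in[\frac12,1)$ and a number $\rho\le1$. It is NP-hard to find a feasible $x$ with $f^0(x)\le\rho\,v_{\rm QP}$ in each of the following cases:*

*(a) $\rho>120(1-\gamma)$, on instances with $\gamma_1=\gamma$ and $g^2=\dots=g^m=0$;*

*(b) $\rho>1500(1-\gamma)^2$, on instances with $\max_k\gamma_k=\gamma$.*

**Proof.** By Håstad's theorem [9], given a graph and $\kappa>0$, it is NP-hard to distinguish a maximum cut of at least $\kappa$ from one of at most $0.95\kappa$. Let $q(x):=\frac1{4\kappa}\sum_{ij}(x_i-x_j)^2$, summed over the edges. The maximum of $q$ on $[-1,1]^n$ is at least 1 in the first case and at most $0.95$ in the second.

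(a) Use the constraints $f^1(x,u):=q(x)+(u-\gamma)^2-1\le0$, $(u/\gamma)^2\le1$, and $x_i^2\le1$ for all $i$. With $a:=\gamma-0.1$, let

$$
f^0(x,u):=\Big[u(a-u)-\tfrac52f^1(x,u)\Big]-\tfrac52(1-\gamma^2),
$$

which vanishes at the origin. In the first case, choosing $q(x)=1$ and $u=\gamma$ gives $v_{\rm QP}\le-1/20$.

In the second case, take any feasible point. If $a\le u\le\gamma$, then $u(a-u)\ge-0.1$ and $f^1\le-0.04$, so the bracket is nonnegative. It is also nonnegative if $0\le u\le a$. If $u<0$, then $u\ge\gamma-1$, so the bracket is at least $-(1-\gamma)$. Thus $v_{\rm QP}\ge-6(1-\gamma)$, and ratio $\rho$ separates the cases.

(b) Use (16) with $\mathcal P=[-1,1]^n$ and $c=0.975$. In the first case $v_{\rm QP}\le-0.025$. In the second, Lemma 3 gives $v_{\rm QP}\ge-37.05(1-\gamma)^2$. Again ratio $\rho$ separates the cases. ∎

The logarithm in (4) and (5) is also nearly necessary for fixed $r$. Already on the cube, approximation within a factor $(\log m)^{1-o(1)}$ is NP-hard under quasi-polynomial reductions [13].

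## 4 SDP Relaxation Bounds: Higher Levels

We now drop Assumption 2 and prove (6). If $A^0\succeq0$, then Lagrange duality gives $v_d=v_{\rm QP}$, and we simply solve (1). So suppose $A^0\not\succeq0$.

Write $s_j:=\sqrt{2\ln(m/j)}$ and $s:=s_d$. Let $r=2^J$ be the largest power of 2 not exceeding $\max\{1,de^{-s}/200\}$. Then $s_r^2\le s^2+2s+2\ln400$, so

$$
s_r\le s+3.5.\tag{17}
$$

**Lemma 4** *With polynomial effort one can find $\bar y$ with $\max_kq_k(\bar y)\le1$ and $w:=-\bar y^TA^0\bar y>0$, vectors $\lambda\in\Re^m_+$ and $\mu\in\Re^r_+$, and a linear map $z:\Re^n\to\Re^r$, such that*

*(a) $\sum_k\lambda_k\le(s_r+2)^2w$;*

*(b) $x^TA^0x+\sum_k\lambda_kq_k(x)+\sum_i\mu_iz_i(x)^2\ge0$ for all $x$;*

*(c) $\sum_i\mu_i\le47r(s_r+5)^2w$, and $\mu=0$ if $r=1$;*

*(d) $1-2\|z(x)\|^2\in\mathcal M_1$.*

**Proof.** For $j=0,\dots,J$, put $t:=s_{2^j}$. Apply Lemma 1 with $2^j$ in place of $r$, with $\theta=1+t/2$, and with all $\beta_k$ equal to $\beta:=t^2/2+\theta$. Here $e^\beta$ is polynomial in $m$, and $(2+2/\theta)\beta\le t^2+3t+4\le(t+2)^2$. Divide each resulting point by its $\sqrt\beta$, and let $\bar y$ be the best of them.

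We obtain positive combinations $M_j$ of $A^1,\dots,A^m$ such that $A^0+M_j$ has fewer than $2^j$ negative eigenvalues. The total weight of $M_j$ is at most $\Lambda_j:=(s_{2^j}+2)^2w$. Let $\lambda$ be the weights of $M_J$, which gives (a). If $r=1$, take $z=0$ and $\mu=0$. Otherwise put

$$
Z:=\sum_{j<J}\sqrt{2^j\Lambda_j},\qquad\alpha_j:=\frac{\sqrt{2^j/\Lambda_j}}Z,\qquad M:=\sum_{j<J}\alpha_jM_j\succ0.
$$

The total weight of $M$ is at most 1. Diagonalize so that $x^TMx=\sum_i\xi_i^2$ and $x^T(A^0+M_J)x=-\sum_i\theta_i\xi_i^2$, with $\theta_1\ge\theta_2\ge\cdots$. Then $\theta_i\le0$ for $i\ge r$. For $i\le r$, set $z_i:=\xi_i/\sqrt8$ and $\mu_i:=8(\theta_i)_+$, padding with zeros if $n<r$. This gives (b).

For $j<J$ we have $A^0+M_J+M/\alpha_j\succeq A^0+M_j$, so $\theta_i\le1/\alpha_j$ whenever $i\ge2^j$. Hence $\sum_i(\theta_i)_+\le\sum_{j<J}2^j/\alpha_j=Z^2$. The weights $2^{-i/2}$, $i\ge1$, have sum $1+\sqrt2$, and the weighted mean of $i$ is $2+\sqrt2$. By concavity of the square root,

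$$
\frac Z{\sqrt{rw}}\le\sum_{i\ge1}2^{-i/2}\Big(\sqrt{s_r^2+2i\ln2}+2\Big)\le(1+\sqrt2)\Big(\sqrt{s_r^2+5}+2\Big).
$$

Since $8(1+\sqrt2)^2<47$, this gives (c). Finally,

$$
4-q_k(x)=-2f^k(x)+\|F^kx+2g^k\|^2+2(1-\gamma_k^2)\in\mathcal M_1.
$$

Thus $4-x^TMx\in\mathcal M_1$. Since $x^TMx-8\|z(x)\|^2$ is a sum of squares, (d) follows. ∎

If $r\ge2$, let $\mathcal H\subseteq\{\pm1\}^r$ consist of the rows of a Hadamard matrix of order $r$ and their negatives. Put $N:=d-1$, and let $\mathcal G$ be the set of averages of $N$ elements of $\mathcal H$, with repetition allowed. If $r=1$, let $\mathcal G:=\{0\}$. For $a\in\mathcal G$, the function

$$
\ell_a(x):=f^0(x)+\sum_k\lambda_kf^k(x)+\sum_{i=1}^r\mu_i(z_i(x)-a_i)^2
$$

is convex by Lemma 4(b). Minimize each $\ell_a$ over the enlarged set $\mathcal F':=\{x:f^k(x)\le1,\ k=1,\dots,m\}$. Let $V$ be the least value found, attained at $\hat x$. Let $x$ be the best of the four points

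$$
\pm(1-\gamma)\bar y,\qquad\pm\tau\hat x,\qquad\text{where }\tau:=(1-\gamma)/(1+\sqrt2).
$$

To compare $V$ with $v_d$, we average the $\ell_a$ with weights that are polynomials in $x$. This combines Bernstein's sampling argument with the idea of reweighting moment functionals [1, 2].

**Theorem 3** *Under Assumption 1, for each $d\in\{1,\dots,m\}$, the point $x$ constructed above is feasible for (1) and satisfies (6). Finding it takes at most $2^d$ convex subproblems and further effort $2^d(mn)^{O(1)}$.*

**Proof.** For $r\ge2$, $\operatorname{Card}\mathcal G$ is at most the coefficient of $t^N$ in $(1-t)^{-2r}$. Setting $t=2/3$ bounds this by $(3/2)^d9^r\le2^d$, since $r\le d/200$. All four points satisfy $\|F^kx\|\le1-\gamma$ for every $k$, so they are feasible.

Write $u:=\|z(x)\|^2$. We first show that

$$
\ell_a-V\in\mathcal M_1\quad\text{and}\quad(1-u)(\ell_a-V)\in\mathcal M_2\qquad\forall a\in\mathcal G.\tag{18}
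$$

The origin is a Slater point of $\mathcal F'$. By Lagrange duality, $\ell_a-V=\sigma+\sum_k\nu_k(1-f^k)$, where $\nu\ge0$ and $\sigma$ is a nonnegative quadratic, hence a sum of squares. This gives the first claim. Lemma 4(d) gives $1-u\in\mathcal M_1$, so $(1-u)\sigma\in\mathcal M_2$. Also

$$
(1-u)(1-f^k)=-f^k+(1-2u)+u\,\|F^kx+g^k\|^2\in\mathcal M_2.
$$

This proves (18).

Next we show that

$$
v_d\ge V-18w.\tag{19}
$$

If $r=1$, then $\mu=0$, and (18) gives $f^0-V\in\mathcal M_1$, which suffices. For $r\ge2$, define

$$
p_h(z):=\frac{(1+h^Tz)^2+1-\|z\|^2}{4r},\qquad h\in\mathcal H.
$$

Since $\mathcal H=-\mathcal H$ and $\sum_hhh^T=2rI$, we have $\sum_hp_h=1$ and $\sum_hp_hh=z$. For $\mathbf h=(h^1,\dots,h^N)\in\mathcal H^N$, let $P_{\mathbf h}:=\prod_jp_{h^j}$ and $a(\mathbf h):=\frac1N\sum_jh^j$. When $\|z\|\le1$, these are the probability and the mean of $N$ independent samples. The variance formula therefore gives the polynomial identities

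$$
\sum_{\mathbf h}P_{\mathbf h}=1,\qquad\sum_{\mathbf h}P_{\mathbf h}\,(z_i-a_i(\mathbf h))^2=\frac{1-z_i^2}N.
$$

Separating even and odd powers of $1-u$ gives $P_{\mathbf h}(z(x))=\sigma'+\sigma''(1-u)$, where $\sigma'$ and $\sigma''$ are sums of squares of degrees at most $2N$ and $2N-2$. By (18), $\mathcal M_d$ contains

$$
\sum_{\mathbf h}P_{\mathbf h}\,(\ell_{a(\mathbf h)}-V)=f^0+\sum_k\lambda_kf^k+\frac1N\sum_i\mu_i(1-z_i^2)-V.
$$

Hence it contains $f^0+\frac1N\sum_i\mu_i-V$. Since $r\ge2$ forces $d\ge400$, Lemma 4(c) and (17) give

$$
\frac1N\sum_i\mu_i\le\frac{48r}d(s+8.5)^2w\le0.24\,e^{-s}(s+8.5)^2w\le18w.
$$

This proves (19).

Since $f^k\ge-1$, Lemma 4(a) and (17) give $V\ge f^0(\hat x)-(s+5.5)^2w$. Choosing the sign that makes the linear term nonpositive shows that $f^0(x)\le-(1-\gamma)^2w<0$ and $f^0(x)\le\tau^2f^0(\hat x)$. Therefore

$$
(1-\gamma)^2v_d\ge\big[(1+\sqrt2)^2+(s+5.5)^2+18\big]f^0(x)\ge(s+8)^2f^0(x).\qquad∎
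$$

## 5 SDP Relaxation Bounds: Sharpness

We now construct instances on which (6) is nearly attained. The moment functional is that of Grigoriev [8] and Schoenebeck [15], applied to Hadamard-code constraints as in Tulsiani [17]. We use the following standard consequence of Cramér's change of measure.

**Lemma 5** *Let $a\ge0$, and let $\omega$ be a unit vector with $(a+3)^4\sum_h\omega_h^4\le1$. If the $\xi_h$ are independent uniform signs, then $\operatorname{Prob}[\xi^T\omega\ge a]\ge e^{-(a+5)^2/2}$.*

**Proof.** Put $\theta:=a+3$ and $X:=\xi^T\omega$. Under the measure with density $e^{\theta X}/\mathrm E[e^{\theta X}]$, the signs are still independent, so $X$ has variance at most 1. Its mean $\sum_h\omega_h\tanh(\theta\omega_h)$ lies in $[\theta-1,\theta]$, because $t-t^3/3\le\tanh t\le t$ for $t\ge0$. By Chebyshev's inequality, this measure gives probability at least $3/4$ to $a\le X\le\theta+2$. Using $\ln\cosh t\ge t^2/2-t^4/12$,

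$$
\operatorname{Prob}[X\ge a]\ge\tfrac34\,e^{-\theta(\theta+2)}e^{\theta^2/2-1/12}\ge e^{-(\theta+2)^2/2}.\qquad∎
$$

**Theorem 4** *There is an absolute constant $C>9$ with the following property. If $\gamma\in[0,1)$ and the positive integers $d\le m$ satisfy $s:=\sqrt{2\ln(m/d)}\ge C$, then some instance of (1) with these $m$ and $\gamma$ satisfies Assumption 1, $v_d<0$, and*

$$
v_{\rm QP}\ge\frac{(1-\gamma)^2}{(s-9)^2}\,v_d.
$$

**Proof.** Put $S:=s-8$. Let $t$ be a power of 2 with $S^9\le t<2S^9$, let $W$ be a vector space over $\mathbb F_2$ with $t$ elements, and put $n:=4096t^8d$.

We form $tn$ blocks, making all random choices independently and uniformly. For each block $b$ and each $j\in W$, choose an index $i(b,j)\in\{1,\dots,n\}$ and a sign $\epsilon_{bj}$. Define the linear forms

$$
y_{bj}:=\epsilon_{bj}\,x_{i(b,j)},\qquad\hat y_{bh}:=\frac1t\sum_{j\in W}(-1)^{h\cdot j}y_{bj}\quad(h\in W).
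$$

By Parseval's identity, $\|\hat y_b\|^2=\frac1t\sum_jy_{bj}^2$. For each block, choose $M:=\lceil2e^{(S+7)^2/2}\rceil$ vectors $\xi\in\{\pm1\}^W$. Let $\mathcal A$ consist of the coefficient vectors of all the forms $\xi^T\hat y_b$ and of $x_1,\dots,x_n$. Define $\mathcal P$ as in (16).

*The polytope is small.* We claim that, with probability exceeding $1/2$,

$$
\|x\|^2\le n/S^2\qquad\forall x\in\mathcal P.\tag{20}
$$

Suppose $x\in\mathcal P$ violates this. Round its coordinates away from zero to multiples of $1/t$. The result is a grid point in $[-1,1]^n$ with squared norm above $n/S^2$. By Parseval and Cauchy–Schwarz, each chosen form $\xi^T\hat y_b$ is at most $1+t^{-1/2}$ there.

Now fix any grid point with squared norm above $n/S^2$, and fix a block. Then $\|\hat y_b\|^2$ has mean above $S^{-2}$ and variance at most $1/t$, while $\sum_h\hat y_{bh}^4$ has mean at most $3/t$. For $S\ge2$ we have $S^{-2}-(S+1)^{-2}\ge S^{-3}$. By the Chebyshev and Markov inequalities, with probability at least $3/4$,

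$$
\|\hat y_b\|\ge\frac1{S+1}\quad\text{and}\quad\sum_h\hat y_{bh}^4\le\frac{24}t.
$$

For large $S$, Lemma 5 then applies to $\omega=\hat y_b/\|\hat y_b\|$ and $a=S+2$. With conditional probability at least $1-e^{-2}$, one of the block's $M$ forms is at least $\frac{S+2}{S+1}>1+t^{-1/2}$. So each block excludes the grid point with probability above $1/2$, independently of the others. Hence (20) fails with probability at most $(2t+1)^n2^{-tn}<1/2$.

*The blocks overlap little.* Fix $l\le4d$ blocks and reveal their $tl$ indices in turn. Each index repeats an earlier one with conditional probability at most $tl/n$. With $k:=\lceil3l/2\rceil$, the probability that some $l$ blocks have at least $k$ repeats is at most

$$
\binom{tn}l\binom{tl}k\Big(\frac{tl}n\Big)^k\le\Big(\frac{etn}l\Big)^l\Big(\frac{2t^2l}n\Big)^{3l/2}\le\Big(8t^4\sqrt{l/n}\Big)^l\le4^{-l}.
$$

These bounds sum to at most $1/3$. We may therefore fix an outcome in which (20) holds and any $l$ blocks, $1\le l\le4d$, have fewer than $3l/2$ repeats.

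*The functional.* Consider families $U=(U_b)$ in which each $U_b\subseteq W$ has even size and zero sum. They form a group under blockwise symmetric difference. Let $|U|$ be the number of nonempty $U_b$. Define $\epsilon(U)\in\{\pm1\}$ and $\partial U\subseteq\{1,\dots,n\}$ by

$$
\prod_b\prod_{j\in U_b}y_{bj}=\epsilon(U)\,x^{\partial U}\quad\text{modulo }x_i^2=1,
$$

where $x^R:=\prod_{i\in R}x_i$. Both $\epsilon$ and $\partial$ are homomorphisms. A nonempty $U_b$ has at least four elements, and each repeat accounts for at most two occurrences of indices that are not unique. Hence

$$
|U|\le4d\quad\Longrightarrow\quad\operatorname{Card}\partial U\ge4|U|-3|U|=|U|.\tag{21}
$$

For $\operatorname{Card}R\le2d$, set $\mathcal E[x^R]:=\epsilon(U)$ if $R=\partial U$ with $|U|\le2d$, and $\mathcal E[x^R]:=0$ if there is no such $U$. By (21), such a $U$ is unique. Extend $\mathcal E$ linearly, reducing modulo $x_i^2=1$. Then $\mathcal E[1]=1$. For sets $R,R'$ of size at most $2d$,

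$$
R\triangle R'=\partial U,\ |U|\le2d\quad\Longrightarrow\quad\mathcal E[x^R]=\epsilon(U)\,\mathcal E[x^{R'}].\tag{22}
$$

Indeed, if $R'=\partial U'$ with $|U'|\le2d$, then $R=\partial(U\triangle U')$, and (21) gives $|U\triangle U'|\le2d$. The same holds with $R$ and $R'$ exchanged. In the remaining case both sides vanish.

The moment matrix $X_{RR'}:=\mathcal E[x^{R\triangle R'}]$, indexed by sets of size at most $d$, has unit diagonal and entries in $\{0,\pm1\}$. By (22), $X_{RR''}=X_{RR'}X_{R'R''}$ whenever $X_{RR'}\ne0$. So $X$ is block diagonal with positive semidefinite blocks of rank 1. Thus $\mathcal E$ is nonnegative on squares.

Let $\deg p\le2d-2$. Applying (22) with the single set $U_b=\{j\}\triangle\{j+j'\}\triangle\{0\}\triangle\{j'\}$ shows that $\mathcal E[p\,y_{bj}y_{b,j+j'}]$ does not depend on $j$. Orthogonality of characters then gives $\mathcal E[p\,\hat y_{bh}\hat y_{bh'}]=0$ for $h\ne h'$. Also $\|\hat y_b\|^2$ reduces to 1. Hence

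$$
\mathcal E\big[p\,((a^Tx)^2-1)\big]=0\qquad\forall a\in\mathcal A.
$$

*The instance.* Take (16) with $q(x)=\|x\|^2/n$ and $c=1/S$. Extending $\mathcal E$ by the substitution $u=1$ gives a feasible functional for (2), so $v_d\le-(S-1)/S$. By (20) and Lemma 3 with $\alpha=S^{-2}$,

$$
v_{\rm QP}\ge-\frac{(1-\gamma)^2}{S(S-1)}\ge\frac{(1-\gamma)^2}{(S-1)^2}\,v_d.
$$

The number of constraints is at most $2(n+tnM)+1=O(S^{81})\,d\,e^{(S+7)^2/2}$. For large $S$, this is at most $de^{(S+8)^2/2}=m$. Repeating a constraint brings the number to exactly $m$. ∎
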